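# Optimal detection of sparse principal components with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a $k$-sparse principal component from $n$ Gaussian observations in dimension $p$, by tests that read the data as a stream and keep $s$ bits. Let $k=p^{\beta+o(1)}$ with $\beta>0$, and let $n$ be polynomial in $p$. If $\beta<1/2$, $s=p^{\sigma+o(1)}$ with $1<\sigma<2-2\beta$, and $n\ge k^6\sqrt s$, the optimal detection level is
$$(2+o(1))\big(\sqrt{1-\sigma/2}-\sqrt\beta\big)\,k\sqrt{(\log p)/n},$$
and it is attained in one pass and polynomial time. If $\beta<1/24$, $(p/k)^2\le s\le p^2$ and $n\ge k^{21}\sqrt s$, the optimal level is $\sqrt{kp/(n\sqrt s)}$ up to logarithmic factors. This interpolates between the level of the semidefinite relaxation and the minimax level. The lower bounds allow polylogarithmically many passes and unlimited computation, and they rest on no conjecture.

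## 1. Introduction

In the spiked covariance model, observations in $\mathbf R^p$ are Gaussian with covariance $I_p+\theta vv^\top$, where $v$ is a $k$-sparse unit vector. Berthet and Rigollet (2013a) identified two detection levels in this model when $k\le p^{1/2-\varepsilon}$. The sparse eigenvalue of the empirical covariance matrix $\hat\Sigma$ attains the minimax level $\sqrt{k\log p/n}$. Their polynomial-time tests attain $k\sqrt{\log p/n}$. They considered the intermediate levels $\sqrt{k^\alpha\log p/n}$, and showed that a null bound of this order for their relaxations, with $\alpha<2$, would refute the planted clique conjecture.

Their tests also differ in storage. The diagonal method keeps $p$ numbers, while the semidefinite relaxation and the sparse eigenvalue use all of $\hat\Sigma$. How far can the level $k\sqrt{\log p/n}$ be improved with a given amount of memory?

Most later work concerns running time. Planted clique reductions now cover all polynomial-time tests in wide parameter ranges [Berthet and Rigollet (2013b), Brennan and Bresler (2019)]. There are unconditional bounds for particular relaxations [Krauthgamer, Nadler and Vilenchik (2015), Ma and Wigderson (2015)]. Ding, Kunisky, Wein and Bandeira (2024) reach the intermediate levels in subexponential time.

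Less is known about memory. Following Shamir (2014), Dagan and Shamir (2018) treat a single pair of Gaussian variables with correlation $\rho$ below about $p^{-3}$. They show that $R$ passes with $s$ bits require $Rsn\ge p^2/\rho^2$, up to logarithms. In the spiked model with a small constant $\theta$, Garg, Hastings, Pabbaraju and Sharan (2026) prove that $Rsn=\Omega(p^{0.99}/k)$. Related bounds concern sketching over a sub-Gaussian class [Rashtchian, Woodruff, Ye and Zhu (2021)] and sparse non-Gaussian components [arXiv:2612.42591].

We determine the optimal level for weak signals, under the conditions on $(k,n,s)$ given in the abstract. Between $p$ and $(p/k)^2$ bits, memory improves only the constant in front of $k\sqrt{\log p/n}$, and we find this constant exactly. Beyond $(p/k)^2$ bits, memory improves the exponent. For $\beta<1/24$ and $n\ge pk^{21}$, the level $\sqrt{k^\alpha\log p/n}$ costs
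$$(p/k^{\alpha-1})^2\,p^{o(1)}\quad\text{bits},\qquad 1\le\alpha<2.$$
In this range, a minimax optimal test therefore needs essentially as much memory as $\hat\Sigma$ itself.

The optimal tests select about $\sqrt s$ variables and compute a sparse eigenvalue on them. Selection by variance goes back to Johnstone and Lu (2009). Random selection is used for planted subgraphs under edge queries [Rácz and Schiffer (2020), Huleihel, Mazumdar and Pal (2021)].

Our main work is to show that no other summary of the data does better. As in Dagan and Shamir (2018), we pass from memory to communication. We then truncate the likelihood ratio over subsets of the support, in the spirit of Butucea and Ingster (2013). The new step is a recursion for high moments of the truncated ratio, which shows that an adaptive test cannot concentrate its resources on the support.

Section 2 states the problem and the results, and Section 3 constructs the tests. Sections 4 and 5 prove the lower bounds. Section 6 extends the results to distributed data.

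**Notation.** Throughout, $p\to\infty$, $k=p^{\beta+o(1)}$ for a fixed $\beta\in(0,1/2)$, and $\log n=O(\log p)$. We set $L=\log p$. We write $a\lesssim b$ if $a\le L^Cb$ for a numerical constant $C$ and all large $p$. The Euclidean norm is $|\cdot|$, and $|u|_0$ counts the nonzero entries of $u$. The set of unit vectors with $|u|_0\le\ell$ is $\mathcal B_0(\ell)$, and $\lambda^\ell_{\max}(A)=\max_{u\in\mathcal B_0(\ell)}u^\top Au$. A *pair* is a set $e=\{i,j\}$ of two distinct variables.

## 2. Statement of the problem and main results

Given i.i.d. observations $X_1,\dots,X_n$, we test
$$H_0:X\sim\mathcal N(0,I_p)\qquad\text{against}\qquad H_1:X\sim\mathcal N(0,I_p+\theta vv^\top),\quad v\in\mathcal B_0(k).$$
The risk of a test $\psi$ is $\mathbf P_0(\psi=1)+\sup_v\mathbf P_v(\psi=0)$. A sequence of tests is *consistent* if its risk tends to $0$, and *powerless* if its risk is at least $1-o(1)$.

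A *streaming test* with $s$ bits and $R$ passes reads $X_1,\dots,X_n$ in order, $R$ times. Its state is a string of $s$ bits. The state is updated by an arbitrary function of the time, the state, the current observation and a random seed independent of the data. The decision depends on the final state and the seed.

**Theorem 2.1.** *Let $s=p^{\sigma+o(1)}$ with $1<\sigma<2-2\beta$, and let $n\ge k^6\sqrt s$. Fix $\varepsilon>0$ and define*
$$\theta^*=2\big(\sqrt{1-\sigma/2}-\sqrt\beta\big)\,k\sqrt{\frac{\log p}{n}}.$$
*If $\theta\ge(1+\varepsilon)\theta^*$, some one-pass, polynomial-time test with $s$ bits is consistent. If $\theta\le(1-\varepsilon)\theta^*$, every streaming test with $s$ bits and $p^{o(1)}$ passes is powerless.*

The constant vanishes as $s$ approaches $(p/k)^2$, where the second regime begins.

**Theorem 2.2.** *Let $\beta<1/24$, $(p/k)^2\le s\le p^2$ and $n\ge k^{21}\sqrt s$. Define*
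$$\theta^\circ=\sqrt{\frac{kp}{n\sqrt s}}.$$
*If $\theta\ge L^4\theta^\circ$, some one-pass test with $s$ bits is consistent. If $\theta\le L^{-C}R^{-1/2}\theta^\circ$, where $C$ is a numerical constant, every streaming test with $s$ bits and $R$ passes is powerless.*

Solving for $s$ gives the cost of each exponent $\alpha$ stated in the Introduction. At $\alpha=1$, with a large enough constant in the level, the upper bound is to store $\hat\Sigma$ and use $\lambda^k_{\max}$.

We prove the lower bounds for a larger class of tests. Let $n=N\Delta$, and give a block of $\Delta$ observations to each of $N$ machines. They write on a common board, one bit at a time. The board and a shared seed determine who writes next, when to stop, and the decision. Each bit is a function of the board, the seed and the writer's block. If at most $Nb$ bits are written, with $b\ge1$, we call this an *$(N,b)$-test*.

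A streaming test is an $(N,Rs)$-test: in each pass, every machine runs it on its block and posts the state. If $N$ does not divide $n$, we add fewer than $N$ unused observations. In our applications this multiplies $n$ by $1+o(1)$.

## 3. Detection with limited memory

We use Propositions 4.1 and 4.2 of Berthet and Rigollet (2013a) in the following form. Take $n'$ observations from $\mathcal N(0,\Sigma)$ in dimension at most $p$. Let $\ell L=o(n')$ and $\eta=C_1\sqrt{\ell L/n'}$, for a suitable numerical constant $C_1$. With probability $1-o(1)$,
$$\lambda^\ell_{\max}(\hat\Sigma)\le1+\eta\ \text{ if }\Sigma=I,\qquad \lambda^\ell_{\max}(\hat\Sigma)\ge1+3\eta\ \text{ if }\lambda^\ell_{\max}(\Sigma)\ge1+4\eta.\tag{3.1}$$
The *$\ell$-sparse test* rejects when $\lambda^\ell_{\max}(\hat\Sigma)>1+2\eta$.

Our tests store running sums of products $X_{ij}X_{ij'}$. They reject at once if some $|X_{ij}|>p$, and otherwise round each product to precision $(np)^{-3}$. Each sum then takes $O(L)$ bits, and the rounding errors are negligible.

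### 3.1. Selection by variance

**Proposition 3.1.** *The upper bound of Theorem 2.1 holds whenever $n\ge k^2$.*

*Proof.* Write $a^*=\sqrt{1-\sigma/2}-\sqrt\beta$ and suppose that $\theta\ge2ak\sqrt{L/n}$ with $a>a^*$. Choose constants such that
$$a^*<a'<a''<a,\qquad a'\vee\sqrt{1-\sigma/2}<\tau<a'+\sqrt\beta.$$
Let $\delta>0$ be a small constant, $m=p^{\sigma/2-\delta}$ and $n_1=\lfloor(1-\delta)n\rfloor$. Keep variable $j$ if
$$\sum_{i\le n_1}X_{ij}^2\ge n_1+2\tau\sqrt{n_1L}.$$
If more than $m$ variables are kept, accept. Otherwise apply the $\ell$-sparse test to the kept variables on the remaining observations, with $\ell$ a large constant. This takes polynomial time and $O((p+m^2)L)\le s$ bits.

By Lemma A.1, the expected number of kept variables is at most $k+p^{1-\tau^2+o(1)}=o(m)$. Together with (3.1), this controls the type I error.

Under $H_1$, put $a_j=\frac12\theta v_j^2\sqrt{n/L}$, so that $\sum_ja_j\ge ak$. If some $a_j\ge L$, then $j$ is kept with probability $1-o(1)$, and (3.1) applies. Otherwise at least $(a-a'')k/L$ indices have $a_j\ge a''$.

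Write $X_{ij}=Z_{ij}+\sqrt\theta\,v_jg_i$, with independent standard Gaussian variables $Z_{ij},g_i$. Condition on $g=(g_i)_{i\le n_1}$, which satisfies $|g|^2\ge(1-2\delta)n$ with probability $1-o(1)$. The column sums of squares are then independent, and the $j$th has the law of $\chi^2_{n_1-1}+(Z+\mu_j)^2$. If $a_j\ge a''$ and $\delta$ is small,
$$\mu_j^2=\theta v_j^2|g|^2\ge2a'\sqrt{n_1L}+1.$$
Since $(Z+\mu_j)^2\ge\mu_j^2$ with probability at least $1/2$, such an index is kept with probability at least $p^{-(\tau-a')^2-o(1)}$.

As $(\tau-a')^2<\beta$, at least $\ell$ of these indices are kept with probability $1-o(1)$. The kept variables then have population $\ell$-sparse eigenvalue at least $1+2a'\ell\sqrt{L/n}$. This exceeds $1+4C_1\sqrt{\ell L/(\delta n)}$ for $\ell$ large. ∎

### 3.2. Selection at random

**Proposition 3.2.** *The upper bound of Theorem 2.2 holds whenever $n\ge k^2$.*

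*Proof.* Let $m=\sqrt s/L^2$ and $\ell=\lceil k\sqrt s/p\rceil$. Keep each variable independently with probability $m/(2p)$, and accept if more than $m$ are kept. Otherwise run the $\ell$-sparse test on the kept variables and the $1$-sparse test on all variables, and reject if either rejects. This takes $O((p+m^2)L)\le s$ bits.

If some $\theta v_j^2\ge L/\sqrt n$, the $1$-sparse test detects it. Otherwise let $\theta'=\sum_{j\text{ kept}}\theta v_j^2$. Then
$$\mathbb E\theta'=\frac{\theta m}{2p}\ge\frac{L^2}{3}\sqrt{\frac\ell n},\qquad \operatorname{Var}\theta'\le\frac L{\sqrt n}\,\mathbb E\theta'.$$
Hence $\theta'\ge\mathbb E\theta'/2$ with probability $1-o(1)$. By Markov's inequality, at most $\ell$ variables of the support are kept, with probability $1-o(1)$. The result follows from (3.1). ∎

## 4. Lower bound for the detection constant

Put $\rho=\theta/k$, $\kappa=n\rho^2$ and $q=\lfloor p/k\rfloor$. In Sections 4 and 5 we consider $(N,b)$-tests and assume that
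$$\kappa\le L^2,\qquad N\ge k^5.\tag{4.1}$$

Let $D$ be the density of $\mathcal N(0,(1+\rho)I_n)$ with respect to $\mathcal N(0,I_n)$. We call $w$ *admissible* if
$$kw\to0\quad\text{and}\quad k\,\mathbf P\big(D(x)>wq\big)\to0\quad\text{for }x\sim\mathcal N(0,(1+\rho)I_n).$$
Informally, $w$ bounds the posterior probability that the diagonal of $\hat\Sigma$ gives to any variable of the support.

**Theorem 4.1.** *There is a numerical constant $C$ with the following property. If (4.1) holds, $w$ is admissible and*
$$\kappa w^2b+\kappa kwb/\Delta\le L^{-C},$$
*then every $(N,b)$-test is powerless.*

### 4.1. The likelihood of the board

Take $k$ disjoint groups of $q$ variables. Draw $v$ by choosing one uniform variable in each group and giving it the value $\pm1/\sqrt k$, with a uniform sign. We identify $v$ with a set of $k$ signed variables. If $T$ is a set of signed variables and $e$ is a pair in $T$, then $T_e$ denotes the product of its two signs.

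Let $X$ be a $\Delta\times p$ block with columns $X^1,\dots,X^p$. Let $\mathcal G$ be the event that
$$\max_{i,j}|X_{ij}|\le L,\qquad\max_{i\ne j}|\langle X^i,X^j\rangle|\le L^2\sqrt\Delta,\qquad|Xu|^2\le L^2(\Delta+|u|_0)|u|^2\ \text{ for all }u.$$
This event is unchanged when the sign of a column is flipped. For block $t$ and $e=\{i,j\}$, define
$$Y_e^t=\frac{\rho}{(1+\rho)^2}\langle X^i,X^j\rangle\mathbf 1_{\mathcal G},\qquad\xi_t(v)=\sum_{e\subset v}v_eY^t_e.$$
Then
$$|Y^t_e|\le L^2\sqrt{\kappa/N}\le y:=L^3/\sqrt N,\qquad|\xi_t(v)|\le k^2y=o(1).\tag{4.2}$$

Let $D_j$ be $D$ evaluated at the $j$th column of the full sample. By Lemma A.3, at a cost $o(1)$ in total variation, we may replace $\mathbf P_v$ by the law whose density with respect to $\mathbf P_0$ is
$$\prod_{j\in\operatorname{supp}v}D_j\ \prod_{t=1}^N(1+\xi_t(v)).$$

Condition on the seed and on all the magnitudes $|X_{ij}|$. This fixes the $D_j$, and under $\mathbf P_0$ the signs remain independent and uniform. The sign arrays that produce a given board form a product $A_1\times\dots\times A_N$, because a bit written by machine $t$ constrains only block $t$. The blocks are therefore independent given the board. Define vectors in $\mathbf R^N$ by
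$$Y_e=(Y^t_e)_{t\le N},\qquad B_e=\mathbb E[Y_e\mid\text{board}],\qquad z(T)=\sum_{e\subset T}T_eB_e,$$
and set $f(v)=\prod_t(1+z_t(v))$. The likelihood ratio of the seed, the magnitudes and the board is
$$\mathcal L=\mathbb E_v\Big[f(v)\prod_{j\in\operatorname{supp}v}D_j\Big].$$
The risk of the test is at least $1-\mathbb E_0(1-\mathcal L)_+-o(1)$.

Next we absorb the $D_j$ into the prior. Let $D_j'=D_j\mathbf 1\{D_j\le wq\}$, and let $d_a$ be the average of $D'_j$ over group $a$. Under $\mathbf P_0$ the $d_a$ are independent, with mean $1-o(1/k)$ and variance at most $w$. Since $kw\to0$, Chebyshev's inequality shows that $\prod_ad_a\to1$ in probability and that $\min_ad_a\ge1/2$ with probability $1-o(1)$.

On the latter event, let $\pi$ choose variable $j$ in group $a$ with probability $D_j'/(qd_a)$, independently across groups and with uniform signs. Each signed variable has probability at most $w$, and $\mathcal L\ge(\prod_ad_a)\,\mathbb E_\pi f(v)$. It thus suffices to prove
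$$\mathbb E\big(1-\mathbb E_\pi f(v)\big)_+\to0,\tag{4.3}$$
uniformly over the seed, the magnitudes and such priors $\pi$.

From now on, $\mathbf P$ and $\mathbb E$ refer to the uniform signs. For a set $T$ of signed or unsigned variables, $\pi(T)$ is the probability that $v$ contains $T$. In particular, $\pi(e)\le4w^2$ and $\sum_e\pi(e)\le k^2$. Flipping a column shows that $\mathbb EY^t_e=0$.

### 4.2. Information about pairs

The quantity $|B_e|^2$ measures what the board reveals about the pair $e$. The next lemma limits how many of these can be large.

**Lemma 4.1.** *For every $\gamma>0$,*
$$\mathbb E\sum_e(|B_e|^2-\gamma)_+\lesssim\kappa b+\frac{(\kappa b/\Delta)^2}{\gamma}.$$

*Proof.* Let $E$ be a set of $h$ pairs. Any graph with at most $h$ edges has a vertex of degree at most $\sqrt{2h}$. We can therefore order the variables so that each has at most $\sqrt{2h}$ earlier neighbors in $E$. For a unit vector $u\in\mathbf R^E$ and a block $X$, write
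$$M=\sum_{\{i,j\}\in E}u_{ij}\langle X^i,X^j\rangle=\sum_j\langle X^j,Xu^{(j)}\rangle,$$
where $u^{(j)}$ is supported on the earlier neighbors of $j$ and $\sum_j|u^{(j)}|^2=1$.

Revealing the signs column by column gives $\mathbb E\exp(\lambda M-\lambda^2V/2)\le1$, with $V=\sum_{i,j}X_{ij}^2(Xu^{(j)})_i^2$. On $\mathcal G$ we have $V\le V_0:=L^4(\Delta+\sqrt{2h})$. Hence $\mathbb E\exp(\lambda M\mathbf 1_{\mathcal G})\le2\exp(\lambda^2V_0/2)$. By Jensen's inequality, for any event $A$,
$$\mathbb E[M\mathbf 1_{\mathcal G}\mid A]\le\sqrt{2V_0\log(2/\mathbf P(A))}.$$
Take $A=A_t$, maximize over $u$, square, and sum over $t$. For every board and every $E$, this yields
$$\sum_{e\in E}|B_e|^2\le2L^4\rho^2(\Delta+\sqrt{2h})\,H,\qquad H=N\log2+\log\frac1{\mathbf P(\text{board})}.$$
Now choose $E=\{e:|B_e|^2>\gamma\}$, subtract $h\gamma$, and maximize over $h$:
$$\sum_e(|B_e|^2-\gamma)_+\le2L^4\rho^2\Delta H+2L^8\rho^4H^2/\gamma.$$
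There are at most $2^{Nb}$ final boards, so $\mathbf P(H>N(b+1)\log2+x)\le e^{-x}$. Thus $\mathbb EH^2=O(N^2b^2)$, and the result follows from $\kappa=\rho^2N\Delta$. ∎

*Proof of Theorem 4.1.* Draw $v\sim\pi$ independently of the board. Averaging over its signs and applying Lemma 4.1 with $\gamma=\kappa wb/(k\Delta)$ gives
$$\mathbb E|z(v)|^2=\mathbb E\sum_e\pi(e)|B_e|^2\le k^2\gamma+4w^2\,\mathbb E\sum_e(|B_e|^2-\gamma)_+\lesssim\kappa w^2b+\kappa kwb/\Delta.$$
So $\mathbb E|z(v)|^2\to0$ if $C$ is large enough. For $t\ne t'$, conditional independence gives $\mathbb Ez_tz_{t'}=\mathbb E\xi_t\xi_{t'}=0$. Therefore
$$\log f(v)=\sum_tz_t(v)+O(|z(v)|^2)\to0$$
in probability. Jensen's inequality now yields (4.3). ∎

### 4.3. Information in the diagonal

**Lemma 4.2.** *Assume (4.1). If $\kappa\le L^{-2}$, then $w=2/q$ is admissible. If $\kappa\le4a^2L$ and $(a+\sqrt\beta)^2<c\le1/2$ for constants $a>0$ and $c$, then $w=p^{c-1}$ is admissible.*

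*Proof.* In both cases $kw\to0$, because $\beta<1/2$. For $x\sim\mathcal N(0,(1+\rho)I_n)$,
$$\log D(x)=\frac\rho2\chi_n^2-\frac n2\log(1+\rho)\le\frac\rho2(\chi^2_n-n)+\frac\kappa4.$$
By Lemma A.1, this is at most $\sqrt{\kappa\log(kL)}+\kappa/4+o(1)$ with probability at least $1-1/(kL)$. The bound is $o(1)$ in the first case. In the second it is at most $((a+\sqrt\beta)^2-\beta+o(1))L$, which is less than $\log(wq)$. ∎

*Proof of the lower bound in Theorem 2.1.* Take $N=k^5$ and $b=Rs$, so that $\Delta\ge k\sqrt s$. We have $\kappa\le4a^2L$ for constants $a,c$ with $(a+\sqrt\beta)^2<c<1-\sigma/2$. Then $w=p^{c-1}$ is admissible, and $w\sqrt s$ is at most a fixed negative power of $p$. Since
$$\kappa w^2b+\kappa kwb/\Delta\le\kappa R\,(w^2s+w\sqrt s),$$
Theorem 4.1 applies. ∎

## 5. Lower bound for the intermediate levels

The proof of Theorem 4.1 shows that $f(v)$ is close to $1$ for most $v$. With $w=2/q$, this reaches only $n\theta^2\approx p^2/s$, whereas Theorem 2.2 requires $n\theta^2\approx kp/\sqrt s$. To go further we must use the average over $v$.

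**Theorem 5.1.** *There is a numerical constant $C$ with the following property. If $\kappa\le L^2$, $N\ge k^{21}$, $w\le k^{-23}$ is admissible and*
$$\kappa w\big(\sqrt b+b/\Delta\big)\le L^{-C},$$
*then every $(N,b)$-test is powerless.*

We follow the board as it is written. Let $B_e(u)$ be the conditional mean of $Y_e$ after $u$ bits. It is a martingale that starts at $0$ and has norm at most $K:=L^3$. Each bit changes only one of its $N$ coordinates, by at most $2y$. The quantities $z$ and $f$ are defined at each time in the same way. Stopping times refer to the board.

### 5.1. Links between pairs

Put $\zeta=k^{-5}$. Two pairs $e,e'$, possibly equal, are *linked* at time $u$ if $|\langle B_e(u),B_{e'}(u)\rangle|>\zeta$.

**Lemma 5.1.** *After stopping the machines early on an event of probability $o(1)$, the following hold for every pair $e$.*

1. *At every time, $e$ is linked to at most $k^{11}$ pairs.*
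2. *The expected number of pairs ever linked to $e$ is $\lesssim k^{20}$.*

*Proof.* For $e\ne e'$, the products $Y^t_eY^t_{e'}$ are independent over $t$ and bounded by $y^2$. They are centered, as one sees by flipping a column in $e\setminus e'$. By Hoeffding's inequality, outside an event of probability at most $p^4e^{-L^2/2}$,
$$|\langle Y_e,Y_{e'}\rangle|\le L^7/\sqrt N\qquad\text{for all }e\ne e'.$$
In that case, any $\lfloor\sqrt N/L\rfloor$ of the vectors $Y_e$ have a Gram matrix of norm at most $2K^2$. Since $32K^4/\zeta^2=o(\sqrt N/L)$, for each $|x|\le K$ fewer than $\lfloor\sqrt N/L\rfloor$ pairs satisfy $|\langle x,Y_e\rangle|>\zeta/4$. Consequently
$$\Phi:=\sup_{|x|\le K}\sum_e\big(|\langle x,Y_e\rangle|-\zeta/4\big)_+^2\le2K^4.$$
As $\Phi\le p^2K^4$ always, we have $\mathbb E\Phi\le3K^4$.

Let $\Phi_u$ be the conditional mean of $\Phi$ after $u$ bits. Stop the machines when $\Phi_u$ first exceeds $LK^4$. By Doob's inequality, this happens with probability at most $3/L$.

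For (1), take $x=B_e(u)$. If $e'$ is linked to $e$ at time $u$, then $|\langle x,B_{e'}(u-1)\rangle|>\zeta-2yK\ge\zeta/2$. By Jensen's inequality, at most $16\Phi_{u-1}/\zeta^2\le k^{11}$ pairs satisfy this.

For (2), let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|B_e(u)-B_e(\tau_i)|>\zeta/(2K)$. By orthogonality of martingale increments, the expected number of finite $\tau_i$ is at most $1+4K^4/\zeta^2$.

Put $x=B_e(\tau_i)$. If $e'$ is linked to $e$ at a time $u\in[\tau_i,\tau_{i+1})$, then
$$\big(|\langle x,B_{e'}(u)\rangle|-\zeta/4\big)_+^2>\zeta^2/16.$$
The left side is a submartingale from time $\tau_i$ on. By Doob's inequality, the conditional expected number of such $e'$ is at most $16\Phi_{\tau_i}/\zeta^2$. This is $\lesssim k^{10}$ unless $\tau_i$ is the final time, which is covered by (1). Summing over $i$ proves (2). ∎

Early stopping changes the left side of (4.3) by $o(1)$, so we work with the stopped test.

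### 5.2. Moments of the truncated likelihood

Let $r=\lceil L\rceil$. Call $v$ *good* at a given time if
$$|z(T)|^2\le|T|/r\qquad\text{for all }T\subset v.$$
For a set $T$ of signed variables from distinct groups, define
$$g(T)=\mathbb E_\pi\big[f(v)\mathbf 1\{v\text{ good}\}\mid T\subset v\big].$$
Here the conditioning fixes $T$ and draws the other groups from $\pi$.

**Lemma 5.2.** *At any stopping time, uniformly in $T$,*
$$\big(\mathbb E\,g(T)^r\big)^{1/r}\le(1+o(1))\,e^{|T|}.$$

*Proof.* Let $x_\ell$ be the maximum of the left side over $|T|=\ell$, with $x_\ell=0$ for $\ell>k$. Fix $T$ of size $\ell$. Write $g(T)^r$ as an average over independent $v_1,\dots,v_r$ containing $T$, restricted to tuples in which all are good.

Set $F=\prod_t\big(1+\sum_az_t(v_a)\big)$, which is positive by (4.2). It is the conditional mean of $\prod_t(1+\sum_a\xi_t(v_a))$, so $\mathbb EF=1$ for each fixed tuple. Expanding logarithms to second order leaves a total error $O(N(rk^2y)^3)=o(1)$. Therefore
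$$\prod_af(v_a)\le F\exp\Big(1+\sum_{a<a'}\langle z(v_a),z(v_{a'})\rangle\Big).\tag{5.1}$$

Let $U(v)$ be the set of signed variables whose index lies in a pair linked to some pair of $v$. By Lemma 5.1, $|U(v)|\le2k^{13}$. Put $A_{aa'}=v_a\cap U(v_{a'})$. Every link between a pair of $v_a$ and a pair of $v_{a'}$ joins a pair of $A_{aa'}$ to a pair of $A_{a'a}$. For good tuples it follows that
$$\langle z(v_a),z(v_{a'})\rangle\le\langle z(A_{aa'}),z(A_{a'a})\rangle+k^4\zeta\le\frac{\sqrt{|A_{aa'}|\,|A_{a'a}|}}r+\frac1k.$$

Consider first the tuples with $|A_{aa'}\setminus T|\le\ell$ for all $a\ne a'$. For these, the exponent in (5.1) is at most $r\ell+2$. Their contribution to $\mathbb Eg(T)^r$ is thus at most $e^{r\ell+2}$.

In any other tuple, some $v_a$ contains a set $T'\subset U(v_{a'})\setminus T$ of size $\ell+1$, with $a'\neq a$. Fix the board and $v_{a'}$, and average over $v_a$. By Hölder's inequality, the result is at most
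$$\sum_{T'\subset U(v_{a'})}\pi(T')\,g(T\cup T')\le(2k^{13}w)^{(\ell+1)(1-1/r)}\,W,\qquad W^r=\sum_{T'}\pi(T')\,g(T\cup T')^r.$$
Both sums run over sets of $\ell+1$ signed variables from distinct groups not met by $T$. The variable $W$ no longer depends on $v_{a'}$, and $\mathbb EW^r\le k^{\ell+1}x_{2\ell+1}^r$.

Averaging over the other $r-1$ vectors gives a factor $g(T)^{r-1}$. We sum over $(a,a')$, apply Hölder's inequality again and use $w\le k^{-23}$. This gives
$$x_\ell^r\le e^{r\ell+2}+r^2k^{-(\ell+1)}x_\ell^{r-1}x_{2\ell+1}.$$
An inequality $x^r\le A^r+Bx^{r-1}$ between nonnegative numbers implies $x\le A+B$. Hence
$$x_\ell\le e^{\ell+2/r}+r^2k^{-(\ell+1)}x_{2\ell+1}.$$
If $x_{2\ell+1}\le2e^{2\ell+1}$, the right side is at most $e^\ell(e^{2/r}+2er^2/k)$. Downward induction on $\ell$ completes the proof. ∎

Let $\tilde{\mathbf P}$ be the law under which $v\sim\pi$ and the signs have density $\prod_t(1+\xi_t(v))$. Let $\tau$ be a stopping time, possibly infinite, and let $J$ be a set of at most four variables. We claim that
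$$\tilde{\mathbf P}\big(J\subset\operatorname{supp}v,\ \tau<\infty,\ v\text{ good at }\tau\big)\lesssim\pi(J)\big(\mathbf P(\tau<\infty)+p^{-10}\big).\tag{5.2}$$
Indeed, the left side is the sum of $\pi(T)\,\mathbb E[g(T)\mathbf 1\{\tau<\infty\}]$ over the signings $T$ of $J$, with $g$ evaluated at $\tau$. The claim follows from Hölder's inequality, Lemma 5.2 and the bound $x^{1-1/r}\le e^{10}(x+p^{-10})$.

Inequality (5.2) says that, while $v$ is good, the machines attend to its variables little more than they would by chance. We now show that this keeps $v$ good.

### 5.3. Proof of Theorem 5.1

Call *levels* the powers of $2$ in $[k^{-2},K^2]$. There are at most $2L$ of them. Let $\tau_{e,\gamma}$ be the first time that $|B_e|^2\ge\gamma$, and let $\tau_{ee'}$ be the first time that $e$ and $e'$ are linked. Say that $v$ *fails* at the first time $u$ at which one of the following occurs:

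* (a) two distinct pairs of $v$ are linked;
* (b) for some level $\gamma$, more than $(\gamma L^3)^{-2}$ pairs of $v$ have $\tau_{e,\gamma}\le u$.

Strictly before failure, every nonempty $T\subset v$ satisfies
$$|z(T)|^2\le k^4\zeta+\frac{|T|^2}{k^2}+\sum_\gamma2\gamma\min\big\{|T|^2,(\gamma L^3)^{-2}\big\}\le|T|\Big(\frac2k+\frac4{L^2}\Big).$$
The last step bounds each minimum by the geometric mean. One more bit adds at most $(k^2y)^2\le1/k$. Thus $v$ is good at all times up to and including its failure time.

If $v$ fails through (a), it contains two distinct pairs $e,e'$ and is good at $\tau_{ee'}<\infty$. Since $\pi(e\cup e')\le2w\,\pi(e)$, inequality (5.2) and Lemma 5.1 bound the $\tilde{\mathbf P}$-probability of this by
$$\lesssim w\sum_e\pi(e)\sum_{e'}\big(\mathbf P(\tau_{ee'}<\infty)+p^{-10}\big)\lesssim wk^{22}\le1/k.$$

For (b), only levels $\gamma\le L^4\kappa$ can be reached, by (4.2). Apply Doob's inequality to the submartingale $(|B_e(u)|^2-\gamma/2)_+$, and then Lemma 4.1:
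$$\sum_e\mathbf P(\tau_{e,\gamma}<\infty)\le\frac2\gamma\,\mathbb E\sum_e(|B_e|^2-\gamma/2)_+\lesssim\frac{\kappa^2\big(b+(b/\Delta)^2\big)}{\gamma^2}.$$
If $v$ fails through (b) at level $\gamma$, it contains more than $(\gamma L^3)^{-2}$ pairs $e$ such that $v$ is good at $\tau_{e,\gamma}<\infty$. By Markov's inequality and (5.2), this has $\tilde{\mathbf P}$-probability
$$\lesssim\kappa^2w^2\big(b+(b/\Delta)^2\big).$$
The sum over levels tends to $0$ when $C$ is large enough.

At the final time, therefore, $\mathbb Eg(\varnothing)=\tilde{\mathbf P}(v\text{ good})\to1$. Lemma 5.2 gives $\mathbb Eg(\varnothing)^2\le1+o(1)$, so $g(\varnothing)\to1$ in mean square. Since $\mathbb E_\pi f(v)\ge g(\varnothing)$, this proves (4.3). ∎

*Proof of the lower bound in Theorem 2.2.* Take $N=k^{21}$ and $b=Rs$. Then $\Delta\ge\sqrt s$, so $\sqrt b+b/\Delta\le2R\sqrt s$. The assumption on $\theta$ gives
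$$\kappa\le2L^{-2C}\frac{p}{kR\sqrt s}\le L^{-2}.$$
By Lemma 4.2, $w=2/q$ is admissible, and $w\le k^{-23}$ because $\beta<1/24$. Finally $\kappa w(\sqrt b+b/\Delta)=O(L^{-2C})$, so Theorem 5.1 applies. ∎

## 6. Extension to distributed data

A machine can describe $m$ variables either by their Gram matrix or by their raw values. Up to logarithms this costs $m^2\wedge m\Delta$ bits. The better of the two is optimal, with no condition on the block size $\Delta$. In particular, $p$ may be far larger than $n$.

**Theorem 6.1.** *Let $\beta<1/46$, $N\ge k^{21}$ and $b\ge pL^2$. Put $m=\sqrt b\vee(b/\Delta)$.*

1. *If $m=p^{\sigma/2+o(1)}$ with $1<\sigma<2-2\beta$, the optimal detection level of $(N,b)$-tests is $(1+o(1))\theta^*$.*
2. *If $p/k\le m\le p$, it is $\sqrt{kp/(mn)}$ up to a factor $L^{O(1)}$.*

*Proof.* For the upper bounds, run the tests of Section 3 with $m$ in place of $\sqrt s$, rounding $n_1$ down to a multiple of $\Delta$. Each machine posts its $p$ sums of squares and the shorter description of the kept variables. Since $b=m^2\wedge m\Delta$, this fits the budget.

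For the lower bounds, apply Theorem 5.1 and Lemma 4.2. In case (1), take $w=p^{c-1}$ as in the proof of Theorem 2.1, and note that $w\le p^{-1/2}\le k^{-23}$. In case (2), take $w=2/q$. ∎

We have not optimized the powers of $k$ in the assumptions. They force the detection level to tend to $0$, so our lower bounds do not cover constant $\theta$. We leave open whether Theorem 2.2 holds for all $\beta<1/2$.

## Appendix: Technical lemmas

**Lemma A.1** [Laurent and Massart (2000), Lemma 1; Dembo and Zeitouni (1998), Theorem 3.7.1]. *For $t>0$, each of the events $\chi^2_n\ge n+2\sqrt{nt}+2t$ and $\chi_n^2\le n-2\sqrt{nt}$ has probability at most $e^{-t}$. If $t\to\infty$ and $t=o(n)$, then $\mathbf P(\chi^2_n\ge n+2\sqrt{nt})=e^{-(1+o(1))t}$.*

**Lemma A.2.** *If the columns of a block are independent with laws $\mathcal N(0,c_jI_\Delta)$ and $c_j\le2$, then $\mathbf P(\mathcal G^c)\le e^{-cL^2}$ for a numerical $c>0$ and large $p$.*

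*Proof.* The first condition follows from a union bound. Given a column $X^i$ with entries bounded by $L$, the variable $\langle X^i,X^j\rangle$ is Gaussian with variance at most $2\Delta L^2$. This gives the second condition.

By the standard Gaussian operator norm bound, a fixed set of $d$ columns has norm at most $\sqrt2(\sqrt\Delta+\sqrt d+x)$ with probability at least $1-e^{-x^2/2}$. For the third condition, take $x=L\sqrt d/4$ and sum over the at most $p^d$ sets and over $d\ge1$. ∎

**Lemma A.3.** *Assume (4.1), and let $v$ be as in Section 4.1. Let $\mathbf Q_v$ be the law of $n$ observations with independent centered Gaussian coordinates, of variance $1+\rho$ on the support of $v$ and $1$ elsewhere. Then $\prod_t(1+\xi_t(v))\,d\mathbf Q_v$ is a probability measure at total variation distance $o(1)$ from $\mathbf P_v$, uniformly in $v$.*

*Proof.* Each factor is at least $1/2$ by (4.2), and has mean $1$ by symmetry.

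Consider one block. Let $h=d\mathbf P_v/d\mathbf Q_v$, and let $\xi^\circ$ be $\xi_t(v)$ without the indicator of $\mathcal G$. Under $\mathbf P_v$, the correlation matrix on the support is $I_k+S$, where $S$ has zero diagonal and entries $\rho v_e/(1+\rho)$. Thus $\operatorname{Tr}S^2\le\theta^2$. Gaussian integration gives, under $\mathbf Q_v$,
$$\mathbb Eh^2=\det(I_k-S^2)^{-\Delta/2},\qquad\mathbb E[h\xi^\circ]=\mathbb E(\xi^\circ)^2=\tfrac\Delta2\operatorname{Tr}S^2.$$
Put $\delta=\Delta\theta^2=\kappa k^2/N=o(1)$. Then
$$\mathbb E(h-1-\xi^\circ)^2=\det(I_k-S^2)^{-\Delta/2}-1-\tfrac\Delta2\operatorname{Tr}S^2=O(\delta^2).$$
The fourth moment of $\xi^\circ$ is at most polynomial in $p$. By Lemma A.2 and the Cauchy–Schwarz inequality, $\mathbb E[(\xi^\circ)^2\mathbf 1_{\mathcal G^c}]=o(1/N)$.

The squared Hellinger distance for one block is therefore at most $2\,\mathbb E(h-1-\xi_t(v))^2=O(\delta^2)+o(1/N)$. By subadditivity over blocks, the total is $O(\kappa^2k^4/N)+o(1)=o(1)$. ∎
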